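# How Much Can Your Friends Help? Sharp Bounds on Total Helping Centrality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Helping Shapley value credits a node of a social network with what it can achieve by enlisting its neighbors. Its values need not add up to the worth of the grand coalition. We ask how large their sum can be in a monotone game of total worth 1. For $n$-node networks of maximum degree at most $\Delta$, where $\Delta\ge1$, we prove a bound of order $n^{\Delta/(\Delta+1)}$ for fixed $\Delta$. It is attained exactly by the tribes game on disjoint $(\Delta+1)$-cliques. For skill games with tasks of size at most $k$, the sum is at most $(\Delta+1)H_k$ regardless of $n$, and this constant is optimal when $k\le\Delta+1$. For every individual network, we show that a simple threshold parameter determines the maximum over all monotone games within a factor $O(\log\log n)$, and that this factor is tight for that parameter. A game within $O(\log\log n)$ of the maximum can be found in randomized polynomial time.

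## 1 Introduction

Game-theoretic centralities rank the nodes of a network by their contribution to a coalitional game [18]. Istrate, Bonchiş and Gatina [13] proposed to count also the contributions that a node obtains from its neighbors. In their *Helping Shapley value* $HSh$, players arrive in random order, and each is credited with the gain produced by joining *together with its neighbors*. Subtracting the ordinary Shapley value gives the *helping centrality* $Help$.

Several nodes can be credited with the same gain, so these measures do not divide a fixed amount. For instance, the helping centralities tabulated in [13] for the 9/11 network add up to about $2.21$, in a game of total worth 1. That paper normalizes by this sum. The sum is informative in itself, since it measures how many opportunities to help the network offers.

One might expect it to be at most about $\Delta+1$, because only that many nodes can enlist any given player. This is false even for a perfect matching, where it can reach about $\sqrt{\pi n/2}$.

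Our question is therefore: **how much help can a network provide, and which networks and games provide the most?** We know of no earlier general bound beyond the trivial one, that the Helping Shapley values of a monotone game of worth 1 add up to a number between 1 and $n$.

All our results concern monotone games.

- We solve the extremal problem under a degree bound $\Delta\geq 1$. The answer is exact, with a unique extremal network and game, whenever $\Delta+1$ divides $n$ (Theorem 1).
- For skill games with tasks of size at most $k$, the naive guess is off by at most the harmonic number $H_k$, and this is essentially best possible (Theorem 2).
- For an arbitrary network, we determine the maximum total within a factor $O(\log\log n)$, by a parameter whose definition involves no game (Theorem 3). There are networks on which this factor does occur (Theorem 4).
- The proof of Theorem 3 yields a randomized approximation algorithm (Theorem 5).

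Proofs not given in the main text appear in full in the Supplemental Material.

## 2 Preliminaries and Notations

We write $\log$ for the binary logarithm and $H_k=1+\frac12+\dots+\frac1k$, with $H_0=0$.

**Graphs.** Throughout, $G=(V,E)$ is a simple undirected graph with $n$ vertices and maximum degree $\Delta$. The closed neighborhood of $x$ is $\hat N(x)=N(x)\cup\{x\}$.

**Coalitional games.** A game is a function $v:2^V\to\mathbb R$ with $v(\emptyset)=0$. It is *normalized* if it is monotonically increasing and $v(V)=1$. A normalized game with values in $\{0,1\}$ is *simple*, and its coalitions are called winning or losing. Every normalized game is a convex combination of simple games, namely the indicators of its upper level sets.

**Skill games.** In a coalitional skill game (CSG) [1], each player has a set of skills and each task has a nonnegative profit. As in [13], a task is a nonempty multiset of skills, and we count its *size* with multiplicity. A coalition completes a task if each skill of multiplicity $j$ in the task is held by at least $j$ of its members. Its worth is the total profit of the tasks it completes.

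Every simple game is a single-task CSG. To see this, create one skill for each losing coalition, give it to the players outside that coalition, and let the task require all these skills.

**Helping centralities.** Let $S^x_\pi$ be the set of predecessors of $x$ in a uniformly random ordering $\pi$ of $V$. Following [13],

$$HSh[v](x)=\mathbb E\big[v(S^x_\pi\cup\hat N(x))-v(S^x_\pi)\big],\qquad Help(x)=HSh[v](x)-Sh[v](x),$$

where $Sh$ is the Shapley value.

**Definition 1.** The *total help* of $v$ on $G$ is

$$TH(G,v)=\sum_{x\in V}HSh[v](x)=v(V)+\sum_{x\in V}Help(x).$$

The *helping capacity* $Cap(G)$ is the maximum of $TH(G,v)$ over normalized games $v$.

By linearity, the maximum is attained by a simple game, and hence by a CSG. Clearly $Cap(G)\le n$.

**Arrival times.** We use Owen's continuous description of random orderings [16]. Players arrive at independent uniform times in $[0,1]$, and $S_t$ is the set of players that have arrived by time $t$. Put $\partial_yv(S)=v(S\cup\{y\})-v(S\setminus\{y\})$ and

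$$f(t)=\mathbb E\,v(S_t),\qquad I_y(t)=\mathbb E\,\partial_yv(S_t),\qquad h_x(t)=\mathbb E\big[v(S_t\cup\hat N(x))-v(S_t)\big].$$

For $A\subseteq V$ let $h_A=\sum_{x\in A}h_x$. Differentiating the multilinear extension of $v$ gives $f'=\sum_yI_y$.

**Lemma 1.** *For every game, $HSh[v](x)=\int_0^1\big(h_x(t)+tI_x(t)\big)\,dt$. Consequently*

$$TH(G,v)=\int_0^1\big(h_V(t)+tf'(t)\big)\,dt.\tag{1}$$

*Proof.* Given that $x$ arrives at time $t$, its set of predecessors is distributed as $S_t\setminus\{x\}$. Moreover, $\mathbb E[v(S_t)-v(S_t\setminus\{x\})]=tI_x(t)$. ∎

**Tribes games.** For nonempty $A\subseteq V$, the *tribes game* $w_A$ is the simple game in which $S$ wins iff $\hat N(x)\subseteq S$ for some $x\in A$. On a disjoint union of equal cliques, $w_V$ is the tribes function of Ben-Or and Linial [2]. Define

$$P_t(A)=\Pr\big[\hat N(x)\subseteq S_t\text{ for some }x\in A\big],\qquad \tau(A)=\int_0^1\big(1-P_t(A)\big)\,dt,$$

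with $P_t(\emptyset)=0$. For nonempty $A$, $\tau(A)$ is the expected time until some member of $A$ and all its neighbors are present. For such $A$ and $0<s\le1$,

$$s\big(1-P_s(A)\big)\le\tau(A)\le s/P_s(A).\tag{2}$$

The first inequality holds because $P_t(A)$ increases with $t$. For the second, a union of $j$ independent copies of $S_s$ is distributed as $S_{t'}$ for some $t'\le js$. Hence $1-P_t(A)\le(1-P_s(A))^j$ for $t\ge js$, and we sum a geometric series.

## 3 Networks of Bounded Degree

Under a degree bound, the most helpful network consists of isolated cliques.

**Theorem 1.** *Let $d\ge2$, let $G$ have maximum degree at most $d-1$, and let $v$ be normalized. Then*

$$TH(G,v)\le M(n,d):=(n+1)\int_0^1(1-t^d)^{n/d}\,dt=\frac{\Gamma(1/d)\,\Gamma(n/d+1)}{\Gamma((n+1)/d)}.$$

*Equality holds iff $G$ is a disjoint union of $d$-cliques and $v=w_V$.*

We first compare the effect of a group with the effects of its members.

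**Lemma 2.** *If $v$ is monotone, $1\le|B|\le d$ and $0<t<1$, then*

$$\mathbb E[v(S_t\cup B)-v(S_t)]\le\frac{t^{1-d}-t}{d}\sum_{y\in B}I_y(t).$$

*Proof.* List $B$ as $y_1,\dots,y_b$ and put $B_i=\{y_1,\dots,y_i\}$. Since $\partial_{y_i}v\ge0$,

$$\mathbb E[v(S_t\cup B_i)-v(S_t\cup B_{i-1})]=(1-t)\,\mathbb E[\partial_{y_i}v(S_t)\mid B_{i-1}\subseteq S_t]\le(1-t)\,t^{1-i}I_{y_i}(t).$$

Sum over $i$ and average over the $b$ cyclic shifts of the list. Each $I_y(t)$ receives the coefficient $\frac{1-t}{b}\sum_{i=0}^{b-1}t^{-i}$. This increases with $b$, and equals $(t^{1-d}-t)/d$ for $b=d$. ∎

*Proof of Theorem 1.* Put $\rho(t)=t^{1-d}-t$. Each player lies in at most $d$ closed neighborhoods, so Lemma 2 and the bound $v\le1$ give, respectively,

$$h_V\le\rho f'\qquad\text{and}\qquad h_V\le n(1-f).\tag{3}$$

We combine these with a time-dependent weight. For $0<t<1$ let

$$F(t)=(1-t^d)^{n/d},\qquad g(t)=\frac{n+1}{F(t)}\int_t^1F(s)\,ds,\qquad\theta(t)=\frac{g(t)}{\rho(t)}.$$

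We have

$$\int_t^1F(s)\,ds\le t^{1-d}\int_t^1s^{d-1}F(s)\,ds=\frac{\rho(t)F(t)}{n+d},$$

so $0<\theta\le\frac{n+1}{n+d}<1$. Since $F'/F=-n/\rho$, we get $g'=n\theta-(n+1)$. Also $g(0^+)=M(n,d)$. Therefore

$$W(t):=\int_0^tn\big(1-\theta(s)\big)\,ds=M(n,d)-t-g(t).$$

As $1-f(s)=\int_s^1f'$, Fubini's theorem gives $\int_0^1n(1-\theta)(1-f)=\int_0^1Wf'$. By (1) and (3),

$$TH(G,v)\le\int_0^1\big(\theta\rho f'+(1-\theta)n(1-f)+tf'\big)\,dt=\int_0^1(g+W+t)f'\,dt=M(n,d).$$

Because $0<\theta<1$, equality holds iff both inequalities in (3) are identities on $(0,1)$. This is the case for $w_V$ on disjoint $d$-cliques, where $f=1-F$ and $h_V=nF=\rho f'$.

Conversely, suppose both are identities. The second forces $v(\hat N(x))=1$ for every $x$, since $S_t=\emptyset$ has positive probability. Thus $v\ge w_V$. The equation $\rho f'=n(1-f)$ with $f(0)=0$ gives

$$\sum_Sv(S)\,t^{|S|}(1-t)^{n-|S|}=f(t)=1-F(t)=\frac nd\,t^d+O(t^{2d}).$$

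Hence $v$ vanishes on sets of size less than $d$, and $\sum_{|S|=d}v(S)=n/d$. So every closed neighborhood has size $d$, and there are at most $n/d$ distinct ones. They cover $V$, so they partition it, and $G$ is a disjoint union of $d$-cliques. Finally, $v\ge w_V$ and $\mathbb E\,v(S_t)=1-F(t)=\mathbb E\,w_V(S_t)$ imply $v=w_V$. ∎

**Corollary 1.** *For fixed $d\ge2$ and $n\to\infty$, the largest helping capacity of an $n$-vertex graph of maximum degree at most $d-1$ is $(1+o(1))\,\Gamma(1/d)\,(n/d)^{1-1/d}$.*

*Proof.* Stirling's formula gives these asymptotics for $M(n,d)$. For the lower bound take $\lfloor n/d\rfloor$ cliques and make the remaining vertices isolated null players. By Lemma 1, these do not change the total. ∎

**Example 1.** On a perfect matching, the unique optimal normalized game asks for both endpoints of some edge. Its total help is the expected number of arrivals until an edge is complete. This is $8/3$ for $n=4$, and asymptotically $\sqrt{\pi n/2}$.

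## 4 Skill Games with Small Tasks

Task size is the parameter under which [13] shows semivalues of CSGs to be fixed-parameter tractable. Bounding it also removes the dependence of the total help on $n$.

**Theorem 2.** *If $v$ is a CSG whose tasks have size at most $k$, then*

$$TH(G,v)\le(\Delta+1)H_k\cdot v(V).$$

*For given $\Delta,k\ge1$, the best constant that can replace $(\Delta+1)H_k$ for all such games and all graphs of maximum degree $\Delta$ is*

- *exactly $(\Delta+1)H_k$ if $k\le\Delta+1$;*
- *at least $H_k/\ln(1+1/\Delta)>\Delta H_k$ for every $k$.*

*Proof.* By linearity we may assume that there is one task, of profit 1, and that $V$ completes it. Let $k_a$ be the multiplicity of skill $a$ in the task, and let $n_a(S)$ be the number of members of $S$ holding $a$. Define the *deficiency* $\delta$ and an auxiliary monotone game $u$ by

$$\delta(S)=\sum_a\max\{0,k_a-n_a(S)\},\qquad u(S)=H_{\delta(\emptyset)}-H_{\delta(S)}.$$

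We claim that for all $S,B\subseteq V$,

$$v(S\cup B)-v(S)\le\sum_{y\in B}\big(u(S\cup\{y\})-u(S)\big).\tag{4}$$

Only the case in which $S$ loses and $S\cup B$ wins needs proof. Put $j=\delta(S)\ge1$ and $j_y=\delta(S)-\delta(S\cup\{y\})$. If $S$ lacks $m\ge1$ copies of a skill, then at least $m$ members of $B\setminus S$ hold it, and each of them lowers the corresponding term of $\delta(S)$ by one. Hence $\sum_{y\in B}j_y\ge j$. Since $H_j-H_{j-j_y}\ge j_y/j$, the right side of (4) is at least 1.

Now take $B=\hat N(x)$ in (4), multiply by $|S|!(n-|S|-1)!/n!$, and sum over all $S\not\ni x$. The marginal contributions in $u$ are nonnegative, so

$$HSh[v](x)\le\sum_{y\in\hat N(x)}Sh[u](y).$$

Summing over $x$ and using the efficiency of the Shapley value gives $TH(G,v)\le(\Delta+1)u(V)\le(\Delta+1)H_k$.

For the lower bounds, put $d=\Delta+1$ and let the task consist of $k$ distinct skills. Let $G$ be a disjoint union of $d$-cliques, each of which holds all $k$ skills. Every closed neighborhood then wins, so

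$$TH(G,v)=\sum_{j=0}^{n-1}\Pr[\text{the first }j\text{ players of }\pi\text{ lose}].$$

Take more and more disjoint copies of such an instance, keeping the same task. For fixed $j$, the skill sets of the first $j$ players converge in distribution to those of $j$ independent uniform players. By Fatou's lemma, the limit inferior of $TH$ is at least the expected number of independent draws needed to collect all skills.

If $k\le d$, start from one clique in which the skills are held by $k$ different players. The expected number of draws is $\sum_{j=1}^kd/j=dH_k$.

For general $k$, start from $d^k$ cliques, one for each way of assigning every skill to one clique member. A uniform player then holds each skill independently with probability $1/d$. The number of draws is thus the maximum of $k$ independent geometric variables. Each is distributed as the ceiling of an exponential variable of rate $\ln(1+1/\Delta)$, so the expected maximum is at least $H_k/\ln(1+1/\Delta)$. ∎

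## 5 The Helping Capacity of an Arbitrary Network

We now fix the network. The obvious way to generate help is to choose a set $A$ of nodes and let each of them win with its neighbors alone. These nodes remain helpful until one of their neighborhoods has fully arrived.

**Definition 2.** The *tribal capacity* of $G$ is $K(G)=\max_{\emptyset\ne A\subseteq V}|A|\,\tau(A)$.

In the game $w_A$ we have $h_x(t)=1-P_t(A)$ for $x\in A$. So by Lemma 1,

$$TH(G,w_A)\ge|A|\,\tau(A).\tag{5}$$

If $A=\hat N(y)$, then $y\in\hat N(x)$ for every $x\in A$, so $P_t(A)\le t$. Therefore

$$\tau(\hat N(y))\ge\tfrac12\qquad\text{and}\qquad K(G)\ge(\Delta+1)/2.\tag{6}$$

In a general game, nodes become helpful at different times, depending on who has already arrived. The next theorem shows that this extra freedom gains very little. From now on let

$$r=1+\min\{\Delta,\lfloor\log n\rfloor\}.$$

**Theorem 3.** *For every graph $G$,*

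$$K(G)\le Cap(G)\le(256+24\log r)\,K(G).$$

*In particular, $Cap(G)=O(K(G)\log\log n)$.*

The proof sorts the nodes by the time scale on which their neighborhoods fill up. Write $s_i=2^{-i}$.

**Definition 3.** A *$\kappa$-layering* of $G$ is a partition of $V$ into possibly empty sets $D_0,\dots,D_\ell$ such that

$$P_{s_i}(A)\ge s_i|A|/\kappa\qquad\text{for all }i\text{ and all }A\subseteq D_i.$$

**Lemma 3.** *Every graph $G$ has an $8K(G)$-layering.*

*Proof.* Let $\kappa=8K(G)$, and let $\ell\ge0$ be the least integer with $n\le\kappa/(2s_\ell)$. We construct sets $V=V_\ell\supseteq\dots\supseteq V_0\supseteq V_{-1}$ satisfying

$$|V_i|\le\kappa/(2s_i).\tag{7}$$

Given $V_i$ with $i\geq 0$, let $V_{i-1}$ minimize $P_{s_i}(A)-s_i|A|/\kappa$ over $A\subseteq V_i$. Comparison with $A=\emptyset$ gives

$$P_{s_i}(V_{i-1})\le s_i|V_{i-1}|/\kappa\le\tfrac12.\tag{8}$$

If $V_{i-1}$ is nonempty, then $\tau(V_{i-1})\ge s_i/2$ by (2). Hence $|V_{i-1}|\le2K(G)/s_i=\kappa/(2s_{i-1})$, and (7) is preserved. Since $P_1(A)=1$ for nonempty $A$, inequality (8) forces $V_{-1}=\emptyset$.

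Set $D_i=V_i\setminus V_{i-1}$. For $A\subseteq D_i$, the union bound and the choice of $V_{i-1}$ give

$$P_{s_i}(A)\ge P_{s_i}(A\cup V_{i-1})-P_{s_i}(V_{i-1})\ge s_i|A|/\kappa.\qquad∎$$

**Lemma 4.** *If $G$ has a $\kappa$-layering and $\kappa\ge\Delta+1$, then $Cap(G)\le(32+3\log r)\,\kappa$.*

This is the main step, and it is proved in the Supplemental Material. Each layer contributes $O(\kappa)$, which by itself would lose a factor $\log n$. We show that at any given time all sufficiently fine layers can be handled together, by expanding their contribution in an orthogonal basis.

*Proof of Theorem 3.* The lower bound follows from (5). For the upper bound apply Lemmas 3 and 4 with $\kappa=8K(G)$, which is at least $\Delta+1$ by (6). ∎

**Example 2.** Suppose $\Delta$ is bounded, and let $n_j$ be the number of nodes of degree $j$. Then, with constants depending on $\Delta$,

$$Cap(G)=\Theta\Big(\max_{j:\,n_j>0}n_j^{\,j/(j+1)}\Big).$$

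For the lower bound, let $A$ consist of the nodes of degree $j$ and use $P_s(A)\le n_js^{j+1}$ in (2). For the upper bound, any nonempty $A$ contains $\Omega(|A|)$ nodes of a common degree $j$ with disjoint closed neighborhoods. Then $|A|=O(n_j)$, and (2) gives $\tau(A)=O(|A|^{-1/(j+1)})$.

### 5.1 Limitations of Tribal Capacity

The doubly logarithmic factor in Theorem 3 cannot be removed.

**Theorem 4.** *There are a constant $c>0$ and arbitrarily large graphs $G$ with $Cap(G)\ge c\,K(G)\log\log n$.*

In these graphs, brokers are attached to subsets of blocks of workers, and a coalition wins once it has half of some block. Brokers of $\Omega(\log\log n)$ different degrees all speed up the same process, and each degree contributes $\Omega(K(G))$.

## 6 Complexity of Approximating the Helping Capacity

The helping capacity is a maximum over doubly exponentially many simple games. Even for a given CSG, computing one Helping Shapley value is $\#P$-hard [13]. Layerings can nevertheless be found efficiently.

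**Theorem 5.** *A randomized polynomial-time algorithm solves the following problem with probability at least $1-2^{-n}$.*

- *[INPUT:] A graph $G$.*
- *[OUTPUT:] A nonempty set $A\subseteq V$ and a number $\kappa$ such that*

$$\kappa/64\le TH(G,w_A)\le Cap(G)\le(32+3\log r)\,\kappa.$$

## 7 Related Work

The helping measures are due to [13], and we use only their definitions. The closest game-theoretic work concerns values of groups acting as a unit [14] and the profitability of forming one such group [4, 8]. Our problem concerns a sum over $n$ overlapping groups, maximized over games.

For simple games, $h_x(1/2)$ is the influence of the coalition $\hat N(x)$ toward one, in the sense of Ben-Or and Linial [2]. That literature mainly asks how *small* the influence of the best coalition can be (see [3]). Here the coalitions are prescribed, the bias is integrated out, and the total is maximized. For the particular game $w_V$, the inequality $1-f(t)\le(1-t^d)^{n/d}$ follows from Finner's generalized Hölder inequality [6], and it gives the bound of Theorem 1 for that game. Theorem 1 covers all normalized games.

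Several of our tools are standard.

- Lemma 2 can also be deduced from the biased edge-isoperimetric inequality (see [12]).
- The harmonic potential in Theorem 2 comes from the analysis of greedy submodular covering [19].
- Taking unions of independent random sets is the usual sprinkling argument.
- The peeling in Lemma 3 resembles the principal partition of a submodular function [10].
- The orthogonal expansion used for Lemma 4 is the biased Fourier expansion [15, Chapter 8].

Inequality (10) below is a spread condition, of the kind that appears in the theory of expectation thresholds [9, 17] (see also [7]). Those theorems locate the threshold of one given family, and so estimate a single $\tau(A)$. Theorem 3 bounds how far the members of a family can, in total, advance the threshold of *any* monotone property. Its proof does not use those theorems.

## 8 Conclusions, Further Work, Open Problems

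For normalized games on networks of bounded degree, the total help can grow polynomially with $n$, while in skill games it grows at most logarithmically with the task size. On any given network, its maximum is determined up to a factor $O(\log\log n)$ by the times at which neighborhoods fill up.

Three questions remain open.

1. What is the exact constant in Theorem 2 when $k>\Delta+1$?
2. Is some tribes game always within a constant factor of $Cap(G)$? Theorem 4 does not exclude this, since (5) ignores the help given by nodes outside $A$.
3. Can $Cap(G)$ be approximated within a constant factor in polynomial time?

# Supplemental Material

## 9 Proof of Lemma 4

We may assume $\kappa\le n$, since $Cap(G)\le n$. It suffices to bound $TH(G,v)$ for a simple game $v$.

Put $L=4r^3$. Call layer $i$ *fine at time $t$* if $s_i\le t/L$, and *coarse* otherwise. We split $h_V(t)$ accordingly and bound the two integrals separately.

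**Claim 1 (coarse layers).**

$$\sum_i\int_0^{\min\{1,Ls_i\}}h_{D_i}(t)\,dt\le\kappa\big(3+\log(L+1)\big).$$

*Proof.* Let $T$ be the first time at which $S_t$ wins. Fix $i$. For a losing coalition $S$, let

$$A(S)=\{x\in D_i:S\cup\hat N(x)\text{ wins}\}.$$

If $S'$ is an independent copy of $S_{s_i}$, then

$$\Pr[S\cup S'\text{ wins}]\ge P_{s_i}(A(S))\ge s_i|A(S)|/\kappa.$$

Now average over the losing values of $S=S_t$. The set $S_t\cup S'$ is distributed as $S_{t'}$ with $t'=t+s_i-ts_i$, so

$$h_{D_i}(t)\le\frac\kappa{s_i}\big(f(t')-f(t)\big)\le\frac\kappa{s_i}\Pr[t<T\le t+s_i].$$

For a fixed value of $T$, the set of $t\in(0,Ls_i)$ with $t<T\le t+s_i$ has length at most $\min\{T,s_i\}$. It is empty unless $s_i>T/(L+1)$. The sum in the claim is therefore at most

$$\kappa\,\mathbb E\sum_{i:\ s_i>T/(L+1)}\min\{T/s_i,1\}.$$

The terms with $s_i\ge T$ form a geometric series with sum at most 2. There are at most $1+\log(L+1)$ other terms, each equal to 1. ∎

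**Claim 2 (fine layers).** *Fix $0<t<1$. Let $X$ be the union of the layers that are fine at time $t$, and let $\sigma=\sqrt{f(t)(1-f(t))}$. Then $h_X(t)\le8\kappa f'(t)/\sigma$.*

*Proof.* Note that $0<\sigma<1$. Below, $i$ ranges over the fine layers, and $v$ and $\partial_zv$ are evaluated at $S_t$. Put $\varepsilon_i=r^3s_i/t$. These numbers are at most $1/4$, and they halve when $i$ increases by one.

A fine layer has $i\ge1$. For $x\in D_i$, the layering condition with $A=\{x\}$ gives $1\le\kappa s_i^{\deg(x)}\le n2^{-\deg(x)}$. Therefore

$$|\hat N(x)|\le r\qquad\text{for all }x\in X.\tag{9}$$

For $R\subseteq V$, let $c_i(R)$ be the size of the set $A=\{x\in D_i:R\subseteq\hat N(x)\}$. This set has $P_{s_i}(A)\le s_i^{|R|}$, so the layering condition gives

$$c_i(R)\le\kappa s_i^{|R|-1}.\tag{10}$$

Taking $R=\emptyset$ gives $|D_i|\le\kappa/s_i$. Together with (9), this yields

$$\sum_{|R|=j}c_i(R)\le\kappa r^j/s_i.\tag{11}$$

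Let $\xi_y=\mathbf 1[y\in S_t]/t-1$ and $\xi_R=\prod_{y\in R}\xi_y$. The $\xi_y$ are independent and satisfy

$$\mathbb E\,\xi_y=0,\qquad\mathbb E\,\xi_y^2\le t^{-1},\qquad\mathbb E\,\xi_y^4\le t^{-3}.$$

In particular, the $\xi_R$ are pairwise orthogonal. For any function $\phi$ on coalitions, averaging over whether $z\in S_t$ gives

$$\mathbb E[\phi(S_t)\,\xi_z]=(1-t)\,\mathbb E\,\partial_z\phi(S_t).\tag{12}$$

For any set $B$,

$$\mathbb E\,v(S_t\cup B)=\mathbb E[v\mid B\subseteq S_t]=\mathbb E\Big[v\prod_{y\in B}(1+\xi_y)\Big].$$

Expanding the product for $B=\hat N(x)$ and summing over $x\in X$, we obtain

$$h_X(t)=\sum_{R\ne\emptyset}\ \sum_ic_i(R)\,\mathbb E[v\,\xi_R].\tag{13}$$

We split this sum according to $|R|$.

**Case A: $|R|=1$.** For each $y$ we have $\sum_ic_i(\{y\})\le\Delta+1\le\kappa$. By (12), these terms contribute at most $\kappa f'(t)$.

**Case B: $|R|=2$.** Put

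$$Y_{i,z}=\sum_{y\ne z}c_i(\{y,z\})\,\xi_y,\qquad Y_z=\sum_iY_{i,z}.$$

The variable $Y_z$ does not depend on whether $z\in S_t$, and $\partial_zv\in\{0,1\}$. By (12) and Hölder's inequality, the contribution is

$$\frac12\sum_z\mathbb E[vY_z\xi_z]=\frac{1-t}2\sum_z\mathbb E[\partial_zv\cdot Y_z]\le\frac12\,f'(t)^{3/4}\Big(\sum_z\mathbb E\,Y_z^4\Big)^{1/4}.$$

Fix $i$ and let $a_z=\sum_{y\ne z}c_i(\{y,z\})$. By (9)–(11),

$$a_z\le r\,c_i(\{z\})\le r\kappa,\qquad\sum_za_z\le\kappa r^2/s_i.$$

By (10), every coefficient of $Y_{i,z}$ is at most $\kappa s_i$. Expanding the fourth moment of a sum of independent centered variables gives

$$\mathbb E\,Y_{i,z}^4\le3\Big(\frac{\kappa s_ia_z}{t}\Big)^2+\frac{(\kappa s_i)^3a_z}{t^3}\le4r\kappa^3\Big(\frac{s_i}t\Big)^2a_z.$$

Hence $\sum_z\mathbb E\,Y_{i,z}^4\le4\varepsilon_i\kappa^4/t$. By Minkowski's inequality,

$$\Big(\sum_z\mathbb E\,Y_z^4\Big)^{1/4}\le\kappa t^{-1/4}\sum_i(4\varepsilon_i)^{1/4}\le\frac{\kappa t^{-1/4}}{1-2^{-1/4}}\le8\kappa t^{-1/4}.$$

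So these terms contribute at most $4\kappa f'(t)^{3/4}t^{-1/4}$.

**Case C: $|R|\ge3$.** Put $Z_i=\sum_{|R|\ge3}c_i(R)\,\xi_R$. By orthogonality, (10), (11) and the bound $rs_i/t\le1/4$,

$$\mathbb E\,Z_i^2\le\frac{\kappa^2}{s_i^2}\sum_{j\ge3}\Big(\frac{rs_i}t\Big)^j\le\frac{2\varepsilon_i\kappa^2}{t^2}.$$

Each $Z_i$ has mean zero, and $v$ has variance $\sigma^2$. By the Cauchy–Schwarz inequality, these terms contribute

$$\sum_i\mathbb E[vZ_i]\le\frac{\kappa\sigma}t\sum_i\sqrt{2\varepsilon_i}\le\frac{3\kappa\sigma}t.$$

To combine the three cases, we use the Efron–Stein inequality [5; 15, Chapter 8], which here reads

$$\sigma^2\le t(1-t)\sum_z\mathbb E(\partial_zv)^2\le tf'(t).$$

Substituting $1/t\le f'(t)/\sigma^2$ in Cases B and C, we obtain from (13)

$$h_X(t)\le\kappa f'(t)\big(1+4\sigma^{-1/2}+3\sigma^{-1}\big)\le8\kappa f'(t)/\sigma.\qquad∎$$

Finally,

$$\int_0^1\frac{f'(t)\,dt}{\sqrt{f(t)(1-f(t))}}=\pi\qquad\text{and}\qquad\int_0^1tf'(t)\,dt\le1\le\kappa.$$

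By (1) and the two claims,

$$TH(G,v)\le\kappa\big(4+\log(4r^3+1)+8\pi\big)\le(32+3\log r)\,\kappa.\qquad∎$$

## 10 Proof of Theorem 4

**The graph.** Fix $\ell\ge1$ and put

$$m=8^\ell,\qquad b=64\cdot32^\ell,\qquad Q=m\cdot b!.$$

Take $m$ disjoint blocks $W_1,\dots,W_m$, each consisting of $b$ *workers*. For every $i\in\{1,\dots,\ell\}$, every block $W_j$ and every $B\subseteq W_j$ of size $s_ib$, add $2^i\,b!/\binom b{s_ib}$ *brokers of class $i$*, each adjacent exactly to the workers in $B$. There are no other edges.

Class $i$ contains $2^iQ$ brokers, and there are $mb\le Q$ workers. Thus $Q\le n\le2^{\ell+1}Q$, so $\log\log n=O(\ell)$. It suffices to prove that $Cap(G)\ge\ell Q/16$ and $K(G)\le16Q$.

**The helping capacity is large.** Let a coalition win iff it contains at least half of some block. Consider a broker $x$ of class $i$, adjacent to $B\subseteq W_j$. Write $s=s_i$ and let

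$$\tfrac12-\tfrac s4\le t\le\tfrac12-\tfrac s8.$$

The fraction of any given block that lies in $S_t$ has mean $t$ and variance at most $1/(4b)$. By Chebyshev's inequality and the union bound,

$$f(t)\le\frac{16m}{bs^2}\le\frac14.$$

The fraction of $W_j$ that lies in $S_t\cup B$ has mean $t+s(1-t)\ge\frac12+\frac s4$ and variance at most $1/(4b)$. So $S_t\cup B$ loses with probability at most $4/(bs^2)\le1/4$.

Hence $h_x(t)\ge1/2$ on an interval of length $s/8$, and Lemma 1 gives $HSh[v](x)\ge s_i/16$. Each class contributes at least $Q/16$, so $Cap(G)\ge\ell Q/16$.

**The tribal capacity is small.** Let $|A|=\beta Q$. We must show that $\beta\,\tau(A)\le16$. Since $\tau(A)\le1$, we may assume $\beta>8$.

The classes with $2^i\le\beta/4$ contain at most $\beta Q/2$ brokers in total, and there are at most $Q$ workers. So at least $Q$ members of $A$ lie in the remaining classes. Fix a class $i$ with $2^i>\beta/4$ that contains at least $Q/\ell$ members of $A$, and write $s=s_i$.

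Let $\alpha_j$ be the fraction of the class-$i$ brokers attached to $W_j$ that belong to $A$. Then

$$\sum_j\alpha_j\ge\frac m{\ell\,2^i}\ge2^\ell\ge\frac1s.$$

By Chebyshev's inequality, $|S_{2s}\cap W_j|\ge sb$ with probability at least $1-2/(sb)\ge1/2$. On this event, choose a uniform subset $B$ of $S_{2s}\cap W_j$ of size $sb$. Then choose a uniform class-$i$ broker $x$ with $N(x)=B$.

By symmetry, $x$ is uniform among the class-$i$ brokers attached to $W_j$. Its choice is independent of the brokers' arrival times, so it lies in $A\cap S_{2s}$ with conditional probability $2s\alpha_j$. Thus, with probability at least $s\alpha_j$, some broker $x\in A$ attached to $W_j$ has $\hat N(x)\subseteq S_{2s}$.

These events are independent for different $j$, so

$$P_{2s}(A)\ge1-\exp\Big(-s\sum_j\alpha_j\Big)\ge1-e^{-1}>\tfrac12.$$

By (2), $\tau(A)\le4s<16/\beta$. ∎

## 11 Proof of Theorem 5

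**Sampling.** Draw $Cn^3$ independent vectors of arrival times, for a sufficiently large constant $C$. We only compare arrival times with the numbers $s_i$ for $2^i\le4n$, so $O(\log n)$ random bits per time suffice.

Let $\tilde P_s(A)$ be the fraction of samples in which $\hat N(x)\subseteq S_s$ for some $x\in A$. By Hoeffding's inequality and the union bound, with probability at least $1-2^{-n}$,

$$|\tilde P_{s_i}(A)-P_{s_i}(A)|\le\frac1{8n}\qquad\text{for all }A\subseteq V\text{ and all }i\geq 0\text{ with }2^i\le4n.\tag{14}$$

We assume (14) in the analysis of correctness.

The function $A\mapsto\tilde P_s(A)$ is a coverage function, so it is submodular, and it remains so after subtracting a multiple of $|A|$. A rational-valued submodular function given by an evaluation oracle can be minimized in time polynomial in the size of the ground set and the bit length of its values [11].

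**The search.** For $\lambda=1,2,4,\dots$, run the construction in the proof of Lemma 3, with $\lambda$ in place of $\kappa$ and $\tilde P$ in place of $P$. Abort a run as soon as a newly constructed set violates (7). Stop at the first value $\lambda^*$ whose run does not abort.

If $\lambda\ge2n$, then $\ell=0$ and the only set constructed is $V_{-1}=\emptyset$, so the run succeeds. Hence $\lambda^*\le4n$, and the search takes polynomial time. By the minimality of $\ell$, every run has $\lambda2^\ell\le4n$.

**The upper bound.** In the successful run, the last step of the proof of Lemma 3 gives $\tilde P_{s_i}(A)\ge s_i|A|/\lambda^*$ for all $A\subseteq D_i$. Since $s_i/\lambda^*\ge1/(4n)$, inequality (14) gives, for nonempty $A\subseteq D_i$,

$$P_{s_i}(A)\ge\frac{s_i|A|}{\lambda^*}-\frac1{8n}\ge\frac{s_i|A|}{2\lambda^*}.$$

The algorithm outputs $\kappa=\max\{2\lambda^*,\Delta+1\}$. The sets $D_i$ form a $\kappa$-layering, so Lemma 4 gives $Cap(G)\le(32+3\log r)\,\kappa$.

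**The set $A$.** If $\lambda^*=1$ or $\kappa=\Delta+1$, output $A=\hat N(y)$ for a vertex $y$ of maximum degree. By (6), $|A|\tau(A)\ge(\Delta+1)/2\ge\kappa/4$.

Otherwise $\kappa=2\lambda^*$, and the run with $\lambda^*/2$ aborted at some set $A=V_{i-1}$. Output this set. Because it violates (7), it has $|A|>\lambda^*/(8s_i)$. The set $V_i$ still satisfied (7), so (8) gives $\tilde P_{s_i}(A)\le1/2$. By (14) and (2), $\tau(A)\ge s_i/4$. Hence $|A|\tau(A)\ge\lambda^*/32=\kappa/64$.

In both cases, (5) gives $TH(G,w_A)\ge\kappa/64$. ∎
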